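\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ind}{\operatorname{ind}}
\newcommand{\Dind}{\Delta_{\mathrm{ind}}}
\newcommand{\Dstr}{\Delta_{\mathrm{Str}}^{(1)}}

\title{Harmonic Inclusion in Sheaf Neural Networks:\\ A Proof without Index Theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheaf diffusion retains only the harmonic part of a signal, so oversmoothing in
Sheaf Neural Networks is studied through harmonic spaces. Dong, Peng, Li, Feng
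and Xia showed that the harmonic space of a sheaf strictly contains that of a
Euclidean baseline under either of two certificates. One adds a heat trace to an
index jump, and the other counts holonomy-fixed directions. Their derivation
uses Hodge theory, the McKean--Singer formula, and the identification of global
sections with holonomy invariants. We give a two-paragraph proof whose only
outside input is that a symmetric matrix can be diagonalised. It establishes the
full theorem under weaker hypotheses. We also record that, in the original
setting, each certificate is equivalent to the conclusion, and we show by example
that the conclusion does not force the limiting features to distinguish nodes.
\end{abstract}

\section{Introduction}

Repeated message passing tends to make the features of different nodes alike, an
effect known as oversmoothing~\cite{li}. Sheaf Neural
Networks~\cite{snn,bodnar} respond by diffusing with the Laplacian of a sheaf
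$\F$, whose equilibria form the space $H^0(\F)$ of global sections. Dong et
al.~\cite{dong} proposed to measure this space against the corresponding space of
a Euclidean sheaf $\xi$. Their main result, the \emph{genuine harmonic inclusion}
theorem~\cite[Theorem~5]{dong}, gives two certificates for
$H^0(\F)/\iota_*H^0(\xi)\neq0$, where $\iota:\xi\to\F$ is a sheaf homomorphism.
Certificate~(a) asks that the index jump plus a degree-one heat trace correction
be at least~$1$. Certificate~(b) asks that the holonomy-fixed subspace $W$ have
larger dimension than $H^0(\xi)$.

\textbf{Our approach.} We evaluate each certificate from its definition. Let
$\delta$ be the coboundary. The index is $\dim\ker\delta-\dim\ker\delta^*$, and
the degree-one heat trace tends to $\dim\ker\delta^*$. Their sum therefore tends
to $\dim\ker\delta$, and no comparison of spectra is needed. For~(b), an
injection of $W$ into $H^0(\F)$ suffices, and it is verified with one loop per
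edge.

\textbf{Contributions.} (1) \textbf{A short, self-contained proof.}
Theorem~\ref{thm:main} contains \cite[Theorem~5]{dong}. It does not assume
constant rank, a Euclidean baseline, injectivity of $\iota_*$, or non-trivial
holonomy. The proof is simpler because it removes steps, which
Table~\ref{tab} lists. The steps that remain are classical.
(2) \textbf{The exact content of the criterion.} For invertible restriction maps
the two certificates are the same inequality (Proposition~\ref{prop:sharp}).
Proposition~\ref{prop:diffusion} and Example~\ref{ex} show what this inequality
does and does not imply for diffusion.

\section{Related Work}

\textbf{Sheaf Laplacians and heat traces.} Discrete Hodge theory goes back to
Eckmann~\cite{eckmann} and was developed for cellular sheaves by Hansen and
Ghrist~\cite{hg}. The identity $\ker\delta\delta^*=\ker\delta^*$ used below is
its standard first step. The only earlier proof of the inclusion theorem that we
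know is in \cite[Appendices~C.1 and~C.4]{dong}. It obtains our
identity~\eqref{eq:a} from the supertrace cancellation of McKean and
Singer~\cite{ms}. Its authors also note that the heat trace correction equals
$\dim H^1(\F)-\dim H^1(\xi)$, which makes \eqref{eq:a} equivalent to their
Euler--Poincar\'e computation~\cite[Proposition~4 and Remark~3]{dong}. Our
treatment of~(a) shortens that observation by bypassing both $H^1$ and the value
of the index.

\textbf{Holonomy and global sections.} The correspondence between parallel
sections and holonomy-fixed vectors is classical. It is invoked in
\cite[Appendix~C.4]{dong} and \cite[Appendix~B]{peng}. For orthogonal restriction
maps, Bodnar et al.~\cite[Proposition~4 and Lemma~6]{bodnar} show that sections
are fixed by holonomy and that $H^0$ is largest when transport is
path-independent; see also \cite{grover} and
\cite[Proposition~4.2]{guadagnuolo}. The device we use for~(b), moving one vector
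along chosen paths and then testing each edge, is standard and appears in the
proof of \cite[Proposition~3]{bodnar}. D\"onmez et al.~\cite{donmez} relate
oversmoothing to trivial summands of a sheaf, and Example~\ref{ex} is an instance
of their mechanism.

\section{A Linear Framework for Sheaves on Graphs}
\label{sec:framework}

\textbf{Preliminaries.} This section fixes the terms that occur in the theorem.
The graph $G=(V,E)$ is finite and each edge has a fixed orientation. Vector
spaces are real and finite-dimensional.

\subsection{Sheaves, Coboundary, and Adjoint}

\begin{definition}[Sheaf and global sections]
A \emph{sheaf} $\F$ has an inner product space $\F_v$ at each node, an inner
product space $\F_e$ at each edge, and a linear \emph{restriction map}
$\F_{v\to e}:\F_v\to\F_e$ whenever $v\in e$. It has \emph{rank} $r$ if all these
stalks have dimension $r$. Put $\mathcal C^0=\bigoplus_v\F_v$ and
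$\mathcal C^1=\bigoplus_e\F_e$. The \emph{coboundary}
$\delta:\mathcal C^0\to\mathcal C^1$ is
\[
(\delta X)_e=\F_{u\to e}X_u-\F_{v\to e}X_v\qquad\text{for } e=(u,v).
\]
We write $\delta^*$ for its adjoint, $L^1_\F=\delta\delta^*$ for the degree-one
Laplacian, and $H^0(\F)=\ker\delta$ for the space of \emph{global sections}.
\end{definition}

The \emph{Euclidean sheaf} of rank $n$ has stalks $\R^n$ and identity restriction
maps. On a connected graph its sections are the constants. A \emph{sheaf
homomorphism} $\iota:\xi\to\F$ is a family of linear maps between corresponding
stalks that commutes with the restriction maps. It induces a linear map
$\iota_*:H^0(\xi)\to H^0(\F)$.

\subsection{Index Jump and Heat Trace Correction}

\begin{definition}[{\cite[Section~4]{dong}}]\label{def:index}
The \emph{index} of $\F$ is $\ind(D_\F^+)=\dim\ker\delta-\dim\ker\delta^*$. For
two sheaves on $G$, set
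\[
\Dind(\F,\xi)=\ind(D^+_\F)-\ind(D^+_\xi),\qquad
\Dstr(\F,\xi)=\lim_{t\to\infty}\bigl[\Tr e^{-tL^1_\F}-\Tr e^{-tL^1_\xi}\bigr].
\]
\end{definition}

\subsection{Transport and Holonomy}

\begin{definition}[Holonomy-fixed subspace]\label{def:transport}
A \emph{transport} for $\F$ assigns to each edge $e=(u,v)$ a linear isomorphism
$P_e:\F_u\to\F_v$ such that
\begin{equation}\label{eq:transport}
\F_{v\to e}\,P_e=\F_{u\to e}.
\end{equation}
For a walk $p$, let $P_p$ be the composite of these maps along $p$, using
$P_e^{-1}$ when $e$ is crossed backwards. Closed walks $\gamma$ at a base node
$v_0$ give the \emph{holonomy representation} $\rho(\gamma)=P_\gamma$ of
$\pi_1(G,v_0)$. Its fixed subspace is
\[
W=\{w\in\F_{v_0}: P_\gamma w=w\text{ for every closed walk $\gamma$ at }v_0\},
\qquad k=\dim W.
\]
\end{definition}

\begin{remark}
Invertible restriction maps determine exactly one transport,
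$P_e=\F_{v\to e}^{-1}\F_{u\to e}$. This is the transport of
\cite[Section~6.1 and Appendix~C.4]{dong}. Our proof uses only
\eqref{eq:transport}, so it also allows singular or rectangular restriction maps.
\end{remark}

\section{An Elementary Analysis of Harmonic Inclusion}

\subsection{From the Certificates to Harmonic Inclusion}

\begin{theorem}[\textbf{Genuine harmonic inclusion}]\label{thm:main}
Let $\xi$ and $\F$ be sheaves on $G$, and let $\iota_*:H^0(\xi)\to H^0(\F)$ be a
linear map. Suppose that at least one of the following holds:
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item $\Dind(\F,\xi)+\Dstr(\F,\xi)\ge1$;
\item $G$ is connected, and $\F$ has a transport with $\dim W>\dim H^0(\xi)$.
\end{enumerate}
Then $\dim H^0(\F)>\dim H^0(\xi)$ and $H^0(\F)/\iota_*H^0(\xi)\neq0$.
\end{theorem}

Theorem~5 of~\cite{dong} is the special case in which $G$ is connected, $\xi$ is
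Euclidean, $\iota_*$ is an injection induced by a sheaf homomorphism, and $\F$
has rank $r$ and holonomy with $k<r$.

\begin{proof}
It suffices to prove the inequality, since
$\dim\iota_*H^0(\xi)\le\dim H^0(\xi)$.

\emph{Certificate (a).} For either sheaf,
$\langle L^1Y,Y\rangle=\|\delta^*Y\|^2$. So the self-adjoint operator
$L^1=\delta\delta^*$ has eigenvalues $\lambda_j\ge0$ and kernel $\ker\delta^*$.
Hence $\Tr e^{-tL^1}=\sum_je^{-t\lambda_j}\to\dim\ker\delta^*$ as $t\to\infty$.
This is the term subtracted in the definition of the index, so
\begin{equation}\label{eq:a}
\Dind(\F,\xi)+\Dstr(\F,\xi)=\dim H^0(\F)-\dim H^0(\xi),
\end{equation}
and (a) is the required inequality.

\emph{Certificate (b).} Choose a walk $p_v$ from $v_0$ to each node $v$, with
$p_{v_0}$ empty. Given $w\in W$, put $X_v=P_{p_v}w$. For an edge $e=(u,v)$, the
closed walk that follows $p_u$, crosses $e$ and returns along $p_v$ fixes $w$.
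That is, $P_{p_v}^{-1}P_eP_{p_u}w=w$, or $P_eX_u=X_v$. Applying $\F_{v\to e}$ and
using \eqref{eq:transport} gives $(\delta X)_e=0$. Thus $w\mapsto X$ is a linear
map $W\to H^0(\F)$, and it is injective because $X_{v_0}=w$. Therefore
$\dim H^0(\F)\ge\dim W>\dim H^0(\xi)$.
\end{proof}

\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Ingredient & In \cite{dong} & Here\\
\midrule
Degree-zero Laplacian $L^0$ and $\ker L^0\cong H^0$ & Theorem 2 & not used\\
First cohomology $H^1$ & Appendices C.1, C.4 & not used\\
Matching the nonzero spectra of $L^0$ and $L^1$ & Appendix C.1 & not used\\
McKean--Singer supertrace formula & Appendices C.1, C.4 & not used\\
Euler--Poincar\'e formula (second route to \eqref{eq:a}) & Proposition 4 & not used\\
Large-time limit of the heat trace & degrees $0$ and $1$ & degree $1$\\
Relation between $W$ and $H^0(\F)$ & isomorphism, stated & injection, proved\\
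\bottomrule
\end{tabular}
\end{table}

\begin{remark}[What is left]
The one limit we compute is the limit that occurs in the statement of~(a). In~(b),
the injection asks strictly less than the isomorphism $H^0(\F)\cong W$, which
can fail in the setting of Theorem~\ref{thm:main}. For instance, stalks $\R^r$
with zero restriction maps and $P_e=I$ give $\dim W=r$ but $\dim H^0(\F)=r|V|$.
\end{remark}

\subsection{Equivalence of the Certificates}

Nothing from here on is needed for Theorem~\ref{thm:main}. The next statement
combines \eqref{eq:a} with the classical isomorphism just mentioned. The count
$k-n$ also appears in \cite[Appendix~C.4]{dong}.

\begin{proposition}[Exact excess; proof in Appendix~\ref{app:sharp}]
\label{prop:sharp}
Let $G$ be connected and let $\F$ have invertible restriction maps. Then
$\dim H^0(\F)=k$. If moreover $\xi$ is Euclidean of rank $n$ and $\iota_*$ is
injective, then
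\[
\Dind(\F,\xi)+\Dstr(\F,\xi)=k-n=\dim\bigl(H^0(\F)/\iota_*H^0(\xi)\bigr).
\]
In that case \textup{(a)}, \textup{(b)} and the conclusion of
Theorem~\ref{thm:main} are equivalent.
\end{proposition}

\begin{remark}[The explicit certificate]
In this setting, let $\F$ have rank $r$ and put $\beta_1=|E|-|V|+1$. Under an
extra ``local system condition'' on $H^1$, \cite[Remark~4]{dong} offers the
certificate $\Dind\ge(n-k)\beta_1+1$. That condition can be dropped.
Rank--nullity gives $\Dind=(r-n)(1-\beta_1)$, so the certificate reads
$r-n-1\ge(r-k)\beta_1$, as noted in \cite[Appendix~C.4]{dong}. The right side is
at least $r-k$, because either $\beta_1\ge1$, or $G$ is a tree and $k=r$. Hence
$k\ge n+1$, which is~(b).
\end{remark}

\subsection{Case Study: the \textit{Diffusion Limit}}

Dong et al.\ follow their conclusion with an informal reading: the excess is not
mere replication of channels, and it lets $\F$ resist the oversmoothing of the
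baseline. The next proposition proves this in the sense explained in
\cite[Appendices~B.5 and~C.4]{dong}.

\begin{proposition}[Excess survives diffusion; proof in
Appendix~\ref{app:diffusion}]\label{prop:diffusion}
Under the hypotheses of Theorem~\ref{thm:main}, the limit
$\lim_{t\to\infty}e^{-t\delta^*\delta}f$ of diffusion on $\F$ lies outside
$\iota_*H^0(\xi)$ for every $f$ outside a proper subspace of $\mathcal C^0$. If
$G$ is connected and $\F$ has rank $r$ and a transport with $k<r$, then $\F$ is
not isomorphic to a Euclidean sheaf.
\end{proposition}

The reading cannot be strengthened to say that the limit distinguishes nodes.

\begin{example}[Strict inclusion with constant sections]\label{ex}
Let $G$ be a triangle and let $\xi$ be Euclidean of rank $1$. Give $\F$ stalks
$\R^3$, with five restriction maps equal to $I$ and the sixth equal to
$\operatorname{diag}(1,1,-1)$. Let $\iota(x)=(x,0,0)$ on every stalk. The
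holonomy is generated by $\operatorname{diag}(1,1,-1)$, so $n=1$, $k=2$ and
$r=3$. Every hypothesis of \cite[Theorem~5]{dong} holds. However, the two
untwisted edges force a section to take one value at all three nodes, and the
third edge forces that value to have the form $(a,b,0)$. Every diffusion limit is
therefore constant across the nodes. Removing the twist raises the dimension of
the quotient from $1$ to $2$, so here the holonomy reduces the excess.
\end{example}

\section{Conclusion}

The harmonic inclusion theorem follows from one cancellation and one injection.
The heat trace correction restores the term that the index subtracts, and each
holonomy-fixed vector extends to a section. For invertible restriction maps on a
connected graph and a Euclidean baseline of rank $n$, both certificates say that
$k>n$.

{\small
\begin{thebibliography}{11}

\bibitem{bodnar}
C.~Bodnar, F.~Di Giovanni, B.~P.~Chamberlain, P.~Li\`o and M.~Bronstein.
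Neural sheaf diffusion: a topological perspective on heterophily and
oversmoothing in GNNs. \emph{NeurIPS}, 2022. arXiv:2202.04579.

\bibitem{dong}
J.~Dong, Y.~Peng, H.~Li, H.~Feng and K.~Xia.
Demystifying oversmoothing in sheaf neural networks: an index-theoretic
criterion. arXiv:2608.16180, 2026.

\bibitem{donmez}
A.~D\"onmez, A.~Mosig, E.~Fritsche and K.~Koch.
Oversmoothing as representation degeneracy in neural sheaf diffusion.
arXiv:2605.11178, 2026.

\bibitem{eckmann}
B.~Eckmann. Harmonische Funktionen und Randwertaufgaben in einem Komplex.
\emph{Comment. Math. Helv.} 17:240--255, 1944.

\bibitem{grover}
A.~Grover and R.~Bourgerie.
Do sheaf neural networks use holonomy? A measure--intervene--control study.
arXiv:2607.19514, 2026.

\bibitem{guadagnuolo}
F.~M.~Guadagnuolo, A.~Borgi, D.~Thanou and P.~Li\`o.
A Bochner--Weitzenb\"ock decomposition for cellular sheaf Laplacians, curvature
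and neural sheaf diffusion. arXiv:2610.28455, 2026.

\bibitem{snn}
J.~Hansen and T.~Gebhart. Sheaf neural networks. arXiv:2012.06333, 2020.

\bibitem{hg}
J.~Hansen and R.~Ghrist. Toward a spectral theory of cellular sheaves.
\emph{J. Appl. Comput. Topol.} 3:315--358, 2019.

\bibitem{li}
Q.~Li, Z.~Han and X.-M.~Wu. Deeper insights into graph convolutional networks for
semi-supervised learning. \emph{AAAI}, 2018.

\bibitem{ms}
H.~P.~McKean and I.~M.~Singer. Curvature and the eigenvalues of the Laplacian.
\emph{J. Differential Geom.} 1:43--69, 1967.

\bibitem{peng}
Y.~Peng, J.~Dong, Y.~Zeng, H.~Li, C.~Ju, H.~Feng, D.~Taha, A.~Wienhard and
K.~Xia. Sheaf neural networks on SPD manifolds: second-order geometric
representation learning. arXiv:2604.20308, 2026.

\end{thebibliography}
}

\appendix

\section{Limitations}

Like \cite[Theorem~5]{dong}, Theorem~\ref{thm:main} concerns dimensions and
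quotients of vector spaces. Curved stalks are covered only after the
linearisations used in~\cite{dong}, namely the matrix logarithm for positive
definite matrices and the tangent complex at a harmonic state. The quotient
requires a linear $\iota_*$, while the dimension inequality does not involve
$\iota_*$ at all. Neither theorem guarantees that the additional sections
separate nodes. That property is treated as a further condition in
\cite[Appendix~C.3]{dong}, and Example~\ref{ex} shows that it can fail.

\section{Details in Section 4}

\subsection{Proof of Proposition~\ref{prop:sharp} (Exact Excess)}
\label{app:sharp}

\begin{proof}
With invertible restriction maps, $(\delta X)_e=0$ is equivalent to $X_v=P_eX_u$
for $e=(u,v)$. A section therefore satisfies $X_v=P_pX_{v_0}$ for every walk $p$
from $v_0$ to $v$. So it is determined by $X_{v_0}$, and taking $p$ closed shows
that $X_{v_0}\in W$. This gives $\dim H^0(\F)\le k$. The injection constructed in
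the proof of Theorem~\ref{thm:main} gives the reverse inequality. Since
$\dim H^0(\xi)=n$, the displayed equalities follow from \eqref{eq:a}, which holds
for any two sheaves, and from the injectivity of $\iota_*$. Each of (a), (b) and
the conclusion then says that the integer $k-n$ is positive.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:diffusion} (Excess Survives Diffusion)}
\label{app:diffusion}

\begin{proof}
Since $\langle\delta^*\delta X,X\rangle=\|\delta X\|^2$, the self-adjoint
operator $\delta^*\delta$ has non-negative eigenvalues and kernel $H^0(\F)$.
Hence $e^{-t\delta^*\delta}$ tends to the orthogonal projection $\Pi$ onto
$H^0(\F)$. By Theorem~\ref{thm:main}, $\iota_*H^0(\xi)$ is a proper subspace of
the image of $\Pi$. Its preimage under $\Pi$ is thus a proper subspace of
$\mathcal C^0$, which proves the first claim.

If $\F$ were isomorphic to a Euclidean sheaf, that sheaf would have rank $r$. The
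restriction maps of $\F$ would then be invertible, with $\dim H^0(\F)=r$.
Proposition~\ref{prop:sharp} would give $k=r$, contrary to assumption.
\end{proof}

\end{document}
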